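# Sharp Iteration Bounds for the BFGS Algorithm with a Generalized Wolfe Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Xu weakened the Wolfe curvature condition by means of a power $\|S_k\|^p$ of the step, and proved that the BFGS algorithm still converges on convex functions when $p<1$. We determine the cost of this weakening for $0\le p<1$. We consider convex functions with a fixed, sufficiently large bound on the Hessian and a fixed bound on the initial function gap, with no restriction on the size of the level set. The worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ has exact order $\varepsilon^{-(2-p)/(1-p)}$ if any admissible steplength may be taken. It has exact order $\varepsilon^{-4/(2-p)}$ if the steplength is found by the usual doubling and bisection search. The lower bounds start from the identity matrix and need only two and three variables, respectively. For the latter search, convergence extends to $p<2$, while for $p\ge2$ no iteration bound is polynomial in the logarithm of the condition number of the initial matrix.

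**Keywords** BFGS method, generalized Wolfe linesearch, iteration complexity, lower bound.

**Classification** AMS(2020) 90C53, 90C25, 90C60

## 1. Introduction

Consider the problem $\min f(x)$, where $f:R^n\to R$ has gradient $g$ and Hessian $G$. Given $x_0$ and a symmetric positive definite $B_0$, the BFGS algorithm sets $d_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+\lambda_kd_k$ and

$$B_{k+1}=B_k-\frac{B_kS_kS_k^TB_k}{S_k^TB_kS_k}+\frac{y_ky_k^T}{y_k^TS_k},\tag{1}$$

where $S_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Put $\delta_k=-g_k^TS_k$ and $\rho_k=y_k^TS_k/\delta_k$. The **GW linesearch** of Liu, Han and Xu [1] asks that

$$f(x_{k+1})\le f(x_k)-\varepsilon_1\delta_k,\tag{2}$$

$$\rho_k\ge\min\{1-\varepsilon_2,\|S_k\|^p\}.\tag{3}$$

Throughout, $0<\varepsilon_1<\frac12$, $\varepsilon_1<\varepsilon_2<1$ and $p\ge0$ are fixed. The case $p=0$ is the Wolfe linesearch.

A standard way to find such a step is the **bracketing search** (see [7]). Start with $\lambda=1$, $\lambda^-=0$, $\lambda^+=\infty$. If (2) fails, set $\lambda^+=\lambda$; if only (3) fails, set $\lambda^-=\lambda$; otherwise accept $\lambda$. The next trial is $2\lambda$ if $\lambda^+=\infty$, and $(\lambda^-+\lambda^+)/2$ otherwise. This search stops no later than its Wolfe version, which terminates when $f$ is smooth and bounded below.

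Powell [2] proved convergence on convex functions for $p=0$, and [1] extended this to $p<1$. For $p=0$, explicit rates under uniform convexity are given in [5, 6]. The closest work to ours is that of Ding, Jin, Yang and Zhou [4]. They show that $O(\varepsilon^{-2})$ Wolfe steps suffice to reach $\|g_k\|\le\varepsilon$ on convex functions, and they match this bound by a quadratic whose dimension grows like $\varepsilon^{-2}$.

We shall find the exact order in fixed dimension for every $0\le p<1$, both for arbitrary GW steps and for the bracketing search (Theorems 1 and 2). Every $p>0$ in this range costs a power of $1/\varepsilon$, even with the bracketing search and $B_0=I$. Theorem 3 treats $p\ge1$, with an ill-conditioned $B_0$. Like the gradient bound in [4], our bounds do not involve the diameter of the level set, which is exponentially large in our examples.

As in Dai [8], we prescribe the iterates first and fit a function afterwards. Xie [9] used a self-similar cycle of the bracketing search for a nonsmooth counterexample. Our main device is an extra variable in which the iterates zigzag between two walls, so that bisection is forced to return very short steps.

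## 2. Some Lemmas

We use the assumption

(H) $f\in C^2$ is convex and bounded below, and $\|G(x)\|\le M$ for all $x$.

Put $\Delta=f(x_0)-\inf f$ and $\psi(B)=\mathrm{Tr}(B/M)-\ln\det(B/M)-n\ge0$.

**Lemma 1** ([3, 4]) *Assume that (H) holds, and let $z_k=\|g_k\|^2/(Mg_k^TB_k^{-1}g_k)$. Then*

$$\psi(B_{k+1})-\psi(B_k)\le1-z_k+\ln z_k+\ln\frac{M\delta_k}{\rho_k\|g_k\|^2}.$$

**Proof** By (H), $\|y_k\|^2\le My_k^TS_k$, so $\mathrm{Tr}(B_k/M)$ increases by at most $1-z_k$. The determinant is multiplied by $\rho_k/\lambda_k$, and $\lambda_k=M\delta_kz_k/\|g_k\|^2$. ∎

Given a finite family of affine functions $P_j$ and $L>0$, we say that $P_i$ *dominates* at $x$ if

$$P_i(x)-P_j(x)>\frac1{2L}\|\nabla P_i-\nabla P_j\|^2\qquad\text{for all }j\ne i.$$

These are the strict forms of the interpolation inequalities in [10].

**Lemma 2** *Let finitely many pairs $(x,i)$ be given, with $P_i$ dominating at $x$. There is a convex $F\in C^\infty$ with Lipschitz Hessian such that $\|\nabla^2F\|\le L$, $F\ge\max_jP_j$, and $F=P_i$ near $x$ for each given pair.*

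**Proof** The Moreau envelope

$$F_0(x)=\min_z\Big\{\max_j\Big(P_j(z)+\frac{\|\nabla P_j\|^2}{2L}\Big)+\frac L2\|x-z\|^2\Big\}$$

is convex and has an $L$-Lipschitz gradient. Keeping only the $j$-th term of the maximum gives the value $P_j(x)$, attained at $z=x-\nabla P_j/L$. Hence $F_0\ge P_j$. If $P_i$ dominates at $x$, the $i$-th term is the largest at $z=x-\nabla P_i/L$, so $F_0(x)=P_i(x)$. Domination is an open condition. We therefore obtain $F$ by convolving $F_0$ with an even mollifier of small support, and $F\ge F_0$ by Jensen's inequality. ∎

The next lemma chooses the new gradient so as to produce a prescribed direction.

**Lemma 3** *Let $B$ be positive definite, $g\neq0$, $\lambda>0$, $S=-\lambda B^{-1}g$, $\delta=-g^TS$ and $C=B-BSS^TB/S^TBS$. Suppose that $d_+$ satisfies $q=-(g+Cd_+)^Td_+>0$. Put*

$$\rho=\frac{\delta}{\delta+q},\qquad y=-\rho(g+Cd_+).$$

*Then $y^TS=\rho\delta>0$, and the update (1) satisfies $B_+d_+=-(g+y)$.*

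**Proof** Since $CS=0$, we have $y^TS=\rho\delta$. Also $y^Td_+=\rho q$. Thus $B_+d_+=Cd_++yq/\delta=-g-y/\rho+yq/\delta=-g-y$. ∎

## 3. Upper Bounds for the BFGS Algorithm Using the GW Linesearch

**Theorem 1** *Assume that (H) holds, that the steps satisfy (2), (3), and that $\|g_k\|>\varepsilon$ for $0\le k<N$. Then*

$$N\le\frac1r\Big(\psi(B_0)+\frac{A\Delta}{\varepsilon_1}\Big)\tag{4}$$

*in each of the following cases.*

(a) *$0\le p<1$, with $r=1-p$ and*
$$A=\max\Big\{\frac{M}{(1-\varepsilon_2)\varepsilon^2},\Big(\frac M{\varepsilon^{2-p}}\Big)^{1/r}\Big\}.$$

(b) *$0\le p<2$ and the bracketing search is used, with $r=1-p/2$ and*
$$A=\max\Big\{\frac{2M}{(1-\varepsilon_2)\varepsilon^2},\Big(\frac{(2M)^{1+p/2}}{\varepsilon^2}\Big)^{1/r}\Big\}.$$

*In particular, in both cases an infinite run has $\liminf_k\|g_k\|=0$.*

**Proof** Put $t=A\delta_k$. We show that

$$\psi(B_{k+1})-\psi(B_k)\le\ln\max\{t,t^r\}.\tag{5}$$

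The right side is at most $t-r$, and $\sum\delta_k\le\Delta/\varepsilon_1$ by (2). Summation then gives (4).

In case (a), (5) follows from Lemma 1, (3), $\|S_k\|\ge\delta_k/\|g_k\|$ and $1-z+\ln z\le0$.

In case (b), put $\bar z=\max\{1,z_k\}$. If $\lambda_k\ge1$, then $\delta_k\ge\|g_k\|^2/(Mz_k)$, so $\|S_k\|^2\ge\delta_k/(Mz_k)$. If $\lambda_k<1$, then (2) fails at some $\lambda^+\le2\lambda_k$. By (H), this implies $M\lambda^+\|d_k\|^2/2>-(1-\varepsilon_1)g_k^Td_k$, so $\|S_k\|^2\ge\delta_k/(2M)$. In either event,

$$\rho_k\ge\bar z^{-1}\min\{1-\varepsilon_2,(\delta_k/2M)^{p/2}\}.$$

Since $1-z_k+\ln z_k+\ln\bar z\le2\ln2-1<\ln2$, Lemma 1 gives (5). ∎

For arbitrary GW steps, convergence can fail when $p\ge1$. Take $f=x^2/2$, $x_0=B_0=1$ and $\lambda_k=2^{-k-1}$. Then (2) holds and $\rho_k=\lambda_k\ge|S_k|^p$, but $x_k$ has a positive limit.

## 4. Construction of a Slow BFGS Sequence

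We construct points, gradients and matrices in $R^3$ obeying (1). Fix $R\ge1$ so large that

$$\alpha=\frac{4R+1}{8(R+1)}\ge\varepsilon_1.$$

Note that $\frac5{16}\le\alpha<\frac12$ and $\alpha(R+1)=\frac R2+\frac18$. For $b>0$ put

$$v=b^2,\qquad u=\frac{b^3}{1-b},\qquad T=\frac{R+1}{Rb^4}.$$

We fix $b$ sufficiently small in terms of $R$ and $\varepsilon_2$, and such that $T$ is a power of 2. Constants in $O(\cdot)$ depend only on $R$; those in $O_b(\cdot)$ may also depend on $b$.

A pair $(g,B)$ is called *upright with data* $(h,s,\nu,\beta_2,\beta_3)$ if $h,s,\beta_2,\beta_3>0$, $\nu_1=1$ and

$$g=h\nu,\qquad B=\frac hs\nu\nu^T+\beta_2e_2e_2^T+\beta_3e_3e_3^T.$$

Its search direction is $-se_1$. The following two steps, called a *turn along the axis $a$*, raise $h$ from about $b$ to 1.

**Lemma 4** *Let $(g,B)$ be upright with data $(h,u,\nu,\beta_2,\beta_3)$, where $|h/b-1|\le2b$, and let $a\in\{2,3\}$. There are $\theta,\kappa,\ell>0$ and $m=1-v(1-\theta)$ with*

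$$\frac\theta v=\frac R{R+1}+O(b),\qquad\frac{\theta+\kappa}v=R+O(b),\qquad v\beta_a\ell^2=R+O(b)\tag{6}$$

*and with the following property. Take steplength 1 and assign the gradient $g'=\theta\nu-\kappa e_a/\ell$. Then take steplength $T$ and assign the gradient $g''=\nu+e_a/\ell$. The second step is*

$$S'=-me_1+\ell(e_a-\nu_ae_1),\tag{7}$$

*both steps have $y^TS>0$, and the resulting pair is upright. Its first three data are $(1,v,g'')$, the number $\beta_a$ is replaced by $(\theta+\kappa)/\ell^2$, and the other $\beta$ is unchanged.*

**Proof** Put $r=h-\theta$ and $\tau=\theta+\kappa+v(1-\theta)^2$. We solve

$$mr=\kappa+\theta uT,\qquad u(\theta m+\kappa)(\theta+\kappa)=v\kappa h\tau.\tag{8}$$

Substitute $h=bt$, $\theta=v\hat\theta$, $\kappa=v\hat\kappa$, and divide the equations by $b$ and $b^7$, respectively. They become smooth near $(b,t)=(0,1)$, where they read

$$\hat\theta=\frac R{R+1},\qquad(\hat\theta+\hat\kappa)^2-\hat\kappa(\hat\theta+\hat\kappa+1)=0.$$

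A solution is $\hat\kappa=R^2/(R+1)$. There the $\hat\kappa$-derivative of the last expression is $-1/(R+1)\ne0$. The implicit function theorem gives $\theta$ and $\kappa$. Defining $\ell$ by $\beta_a\ell^2=T\kappa h/r$, we obtain (6).

Formula (1) is invariant under linear changes of variables. Use the coordinates $(\nu^Tx,\ e_a^Tx/\ell)$; the remaining coordinate and its block of $B$ are unaffected. Then $g=(h,0)^T$, $g'=(\theta,-\kappa)^T$, $g''=(1,1)^T$, and the first update is

$$B'=\mathrm{diag}(0,T\kappa h/r)+\frac1{ru}(r,\kappa)^T(r,\kappa).$$

For $S'=(-m,1)^T$, the first equation of (8) gives $B'S'=-Tg'$. This proves (7).

Put $\delta'=\theta m+\kappa$. The symmetric matrix $B'-Tg'g'^T/\delta'$ annihilates $S'$. By (8), its first diagonal entry is

$$\frac ru-\frac{T\theta^2}{\delta'}=\frac{\kappa h}{u\delta'}=\frac{\theta+\kappa}{v\tau}.$$

With $y'=(1-\theta,1+\kappa)^T$ we have $y'^TS'=\tau$. Therefore

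$$B''=\frac{\theta+\kappa}{v\tau}(1,m)^T(1,m)+\frac{y'y'^T}\tau.$$

Since $v(1-\theta)=1-m$, the first column of $B''$ is $g''/v$. Hence $B''=g''g''^T/v+\mathrm{diag}(0,\beta'')$, and $B''S'=y'$ gives $\beta''=\theta+\kappa$. ∎

**Cycles.** Let $\lambda>0$ be small and let $\omega\in\{0,\sqrt\lambda\}$. A *cycle* begins at an upright pair with data $(1,v,\nu,\beta_2,\beta_3)$. Put $w=e_3-\nu_3e_1$. For an even $J\ge0$, prescribe the directions

$$d^0=-ve_1,\qquad d^j=-ue_1+(-1)^{j+1}\frac\omega\lambda w\quad(1\le j\le J),\qquad d^{J+1}=-ue_1.$$

Take steplength 1 along $d^0$ and steplength $\lambda$ along $d^1,\dots,d^J$, assigning the gradients by Lemma 3. Then make a turn. Steps with steplength $\lambda$ are called *short*, and those with steplength $T$ are called *long*.

A cycle is *plain* if $J=0$. In that case the first step has $\rho=1-b$ and leads exactly to the data $(b,u,\nu,\beta_2,\beta_3)$. A cycle is *slow* if $J=2\lfloor b/(2\lambda)\rfloor$.

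**The sequence.** Start from $x_0=0$, $g_0=e_1$, $B_0=v^{-1}I$, and perform:

1. $K_0$ plain cycles along the axis 3, called *early*;
2. $K$ plain cycles along the axis 2;
3. $K$ slow cycles along the axis 2, which together with the last point $x_N$ are called *late*.

The early cycles make $\beta_3$ small, so that the zigzag hardly disturbs the matrices. The middle cycles create room for the walls of Section 5. When $K_0=0$, we also allow any positive initial value of $\beta_3$.

Let $\bar\beta$ be the value of $\beta_3$ after the early cycles, and let $W$ be the third coordinate of the iterate at that time. By (6), a turn multiplies $\beta_a$ by $(1+O(b))v^2$. The first length $\ell$ on an axis is $(1+O(b))\sqrt R$, and consecutive lengths on that axis satisfy

$$\ell_{\rm next}/\ell=(1+O(b))/v.\tag{9}$$

In particular $W=O(\bar\beta^{-1/2})$. Put $\xi=\bar\beta\omega^2/\lambda^2$. We assume that

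$$\lambda,\quad1/K,\quad K\xi/\lambda,\quad\omega W/K\qquad\text{are sufficiently small in terms of }b.\tag{10}$$

The symbol $o(\cdot)$ refers to these four quantities tending to zero.

An iterate has *type 1* if it begins a cycle or is $x_N$, *type 3* if it begins a long step, and *type 2* otherwise. Indices, gradients and steps take the type of their iterate.

**Lemma 5** *Under (10), the sequence is well defined and $\|g_k\|=O(1)$. Moreover:*

(i) *The first component $h$ of a gradient of type 2 satisfies $|h/b-1|\le2b$. Steps of type 1 have $\rho_k=1-b+o(1)$, and short steps have $\lambda/2\le\rho_k\le2\lambda$.*

(ii) *For gradients of types 1 and 2, the ratio of the second to the first component is the current $\nu_2$. Over all late gradients, the ratio of the third to the first component varies by $O_b(K\bar\beta\omega/\lambda)$.*

(iii) *For steps $k,k'$ of type 2 in one cycle, $y_{k'}^TS_k\ge c_1\lambda_{k'}\lambda_k$ and $\|y_k\|=O(\lambda_k)$, where $c_1>0$ depends only on $b$.*

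**Proof** The assertions are immediate for plain cycles. In a slow cycle use the coordinates $(\nu^Tx,e_2^Tx,e_3^Tx)$. Before the turn, the block $\beta_2$ is unaffected and the gradients have the form $g^j=(h^j,0,\gamma^j)^T$. The matrix $C^j$ of Lemma 3 has kernel spanned by $d^j$. Its remaining block is therefore $\beta^j(\mu^j,1)^T(\mu^j,1)$, where $\mu^j=d_3^j/u$, $\beta^j>0$ and $\beta^0=\beta_3$.

We prove by induction, through all slow cycles, that

$$\beta^j\le2\bar\beta,\qquad|\gamma^j|\le4\bar\beta\omega/\lambda,\qquad b/2\le h^j\le1.\tag{11}$$

Under (11), the vector

$$C^jd^{j+1}=\beta^ju(\mu^{j+1}-\mu^j)(\mu^j,0,1)^T$$

has first component $O_b(\xi)$ and third component of modulus at most $4\bar\beta\omega/\lambda$. For $1\le k\le J+1$ it follows that

$$-(g^j)^Td^k=uh^j+O_b(\xi),\qquad-(g^j+C^jd^{j+1})^Td^k=uh^j+O_b(\xi).\tag{12}$$

Thus $q^j\ge ub/4$, and Lemma 3 gives $g^{j+1}=(1-\rho^j)g^j-\rho^jC^jd^{j+1}$ with $0<\rho^j<1$. This preserves the bound on $\gamma^j$. It also gives $\rho^0=1-b+O_b(\xi)$, $h^1=b+O_b(\xi)$ and, for $j\ge1$,

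$$\rho^j=(1+O_b(\xi))\frac\lambda{1+\lambda},\qquad h^{j+1}=(1+O_b(\lambda\xi))\frac{h^j}{1+\lambda}.$$

Since $J\lambda\le b$, we get (i) and the bound on $h^{j+1}$. Comparing the last diagonal entries in (1), we find

$$\beta^{j+1}\le\beta^j+\frac{(y_3^j)^2}{\rho^j\delta^j}\le\beta^j+\frac{64\bar\beta\xi}{\delta^j+q^j}=\beta^j+O_b(\bar\beta\xi).$$

There are at most $2K/\lambda$ such steps, and turns along the axis 2 preserve $\beta_3$. Hence (10) closes the induction.

At $j=J+1$ the pair is upright, with $\nu$ replaced by $\nu+(\gamma^{J+1}/h^{J+1})e_3$, so Lemma 4 applies. Summing these changes over the slow cycles gives (ii). Their sum is $o(1)$, so (9) gives $\|g_k\|=O(1)$.

Finally, (iii) follows from (12). For a short step $k'$ use $y^j=-\rho^j(g^j+C^jd^{j+1})$. For the first step of the turn use $y=-(1-\theta/h)g^{J+1}-\kappa e_2/\ell$ and $e_2^Td^k=0$. ∎

We now assign function values by $f_0=0$ and

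$$f_k-f_{k+1}=\begin{cases}\alpha\delta_k,&k\text{ of type 1 or 3},\\ -\frac12(g_k+g_{k+1})^TS_k=(1-\rho_k/2)\delta_k,&k\text{ of type 2}.\end{cases}\tag{13}$$

Put $P_k(x)=f_k+g_k^T(x-x_k)$. The *marked points* of index $i$ are $x_i$ and, if $i$ has type 3, the points $x_i+tS_i$ with $t=\frac12,\frac14,\dots,\frac1T$.

**Lemma 6** *Under (10), there is $c_2>0$, depending only on $R$ and $b$, such that at every marked point $x$ of index $i$,*

$$P_i(x)-P_j(x)>c_2\|g_i-g_j\|^2\qquad(j\ne i).$$

*If $i$ is early and $j$ is late, then also $P_i(x)-P_j(x)\ge c_2K$.*

**Proof** Put $E_{jk}=(f_{k+1}-f_k-g_j^TS_k)/v$ and $D_{ij}=(P_i-P_j)(x_i)/v$. Then

$$D_{ij}=\sum_{j\le k<i}E_{jk}\quad(i>j),\qquad D_{ij}=-\sum_{i\le k<j}E_{jk}\quad(i<j).\tag{14}$$

We write $\approx$, $\gtrsim$, $\lesssim$ for relations that hold up to $O(b)$. The iterates of types 2 and 3 in one cycle form a *cluster*.

*Step 1: the terms of (14).* If $k$ has type 1, then $E_{jk}\approx1-\alpha$ for $j$ of type 1, and $E_{jk}\approx-\alpha$ otherwise.

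Over any run of consecutive steps of type 2, the displacement is $O(u)+o(1)$ and the decrease in value is $O(bu)$. The sum of $E_{jk}$ over such a run is therefore $\approx0$.

Let $k$ be a long step along the axis $a$, with the data of Lemma 4. Write $h'$ and $h'\zeta$ for the first and the $a$-th components of $g_j$. By (6) and (7),

$$E_{jk}\approx X_{jk}-\alpha R,\qquad X_{jk}=-\frac{g_j^TS_k}v=\frac{h'}v\big(m+(\nu_a-\zeta)\ell\big),\qquad X_{kk}\approx R.$$

Suppose $j<k$. Then $\zeta\le\nu_a$, so for $j$ of type 1 or 2,

$$X_{jk}\ge\frac1{3b}.\tag{15}$$

For $j$ of type 3, (15) also holds if some long step along the axis $a$ has index in $[j,k)$. Indeed, (9) then gives $(\nu_a-\zeta)\ell\ge(1+O(b))/v$. In the only remaining case, $j$ is early and of type 3, and $k$ is the first long step along the axis 2. We call this pair *exceptional*. For it, $X_{jk}\approx R/(R+1)\ge\frac12$.

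Suppose $j>k$. The turn at $k$ raises $\nu_a$ by $1/\ell$, and later turns do not lower it. The term $-\kappa e_a/\ell_j$ of a later gradient of type 3 contributes $O(v)$ to $X_{jk}$, by (9). Since $1-m=v(1-\theta)$,

$$X_{jk}\lesssim-1\quad(j\text{ of type 1}),\qquad X_{jk}\lesssim0\quad(\text{otherwise}).\tag{16}$$

If $k$ is early and $j$ is late, Lemma 5(ii) adds an error $O_b(K\bar\beta\omega\ell/\lambda)$ to (16). Summed over all early $k$, these errors are $O_b(K\bar\beta\omega W/\lambda)=O_b(K\sqrt\xi)=o(K)$.

*Step 2: $i>j$, not in one cluster.* A term satisfying (15) outweighs the other terms of a cycle, and there is at most one exceptional term. Once a term satisfying (15) has occurred, the partial sums in (14) therefore exceed $R$.

Consider the partial sums before that. For $j$ of type 1 they are $\approx1-\alpha$. For $j$ of type 2, the index $i$ is still in the cluster of $j$. For $j$ of type 3 they are $\approx(1-\alpha)R$, and then

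$$\approx(1-\alpha)R-\alpha=\frac R2-\frac18.\tag{17}$$

If an exceptional term comes next, they remain $\gtrsim\frac R2-\frac18+\frac12-\alpha(R+1)=\frac14$. Hence $D_{ij}\gtrsim\frac14$.

*Step 3: $i<j$, not in one cluster.* Sum backwards from $j$. For $j$ of type 1, the long steps and the steps of type 1 alternately contribute $\gtrsim\alpha R+1$ and $\approx\alpha-1$, beginning with the former. For other $j$, the contributions are alternately $\approx\alpha$ and $\gtrsim\alpha R$. Each complete cycle thus contributes at least $\alpha(R+1)-O(b)\ge\frac12$, and $D_{ij}\gtrsim\alpha$. If all $K$ middle cycles lie between $i$ and $j$, then, including the errors from Step 1,

$$D_{ij}\ge K/2-o(K).\tag{18}$$

*Step 4: $i,j$ in one cluster.* For $i>j$, (13) and Lemma 5(iii) give

$$vD_{ij}=\sum_{j\le k<i}\Big(\frac12y_k^TS_k+\sum_{j\le k'<k}y_{k'}^TS_k\Big)\ge\frac{c_1}2\Big(\sum_{j\le k<i}\lambda_k\Big)^2.$$

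For $i<j$ the same holds with $i\le k<j$ and the inner sum over $k<k'<j$. In both cases $\|g_i-g_j\|=O(\sum\lambda_k)$. Since the gradients are bounded, Steps 2–4 prove the lemma at $x=x_i$.

*Step 5: the other marked points.* Let $i$ have type 3, and put $Y=(P_i-P_j)(x_i+S_i/2)/v$. As $P_i-P_j$ is affine, it suffices to bound $Y$.

For $j<i$ we have $Y\approx D_{ij}+(X_{ji}-R)/2$. This exceeds 1 if (15) holds. For an exceptional pair, Step 2 and (17) give $D_{ij}\gtrsim\frac R2-\frac18$, so $Y\gtrsim\frac18$.

For $j>i$, use $(\alpha-\frac12)R=\frac18-\alpha$ to obtain

$$Y\approx D_{i+1,j}+\tfrac18-\alpha-\tfrac12X_{ji}.$$

If $i$ is early and $j$ is late, (18) gives $Y\ge K/2-o(K)$. Otherwise (16) applies. For $j$ of type 1 we have $D_{i+1,j}\ge0$ and $-X_{ji}\gtrsim1$. For other $j$ we have $D_{i+1,j}\gtrsim\alpha$ and $-X_{ji}\gtrsim0$. In both cases $Y\gtrsim\frac18$. ∎

## 5. Lower Bound Analysis

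Let $\mathcal F_M$ be the class of uniformly convex $C^\infty$ functions with Lipschitz Hessian such that $\|G(x)\|\le M$ and $f(0)-\min f\le1$. The modulus of convexity and the Lipschitz constant of $G$ are not prescribed. Every such function satisfies (H) and has bounded level sets. Given $\varepsilon>0$, put

$$\sigma=4\varepsilon/v^2,\qquad K=\lfloor v^3/(48\varepsilon^2)\rfloor.$$

**Lemma 7** *There is $M$, depending only on $\varepsilon_1$ and $\varepsilon_2$, with the following property. Assume (10), $K_0<K$, and*

$$\|\sigma S_k\|^p\le\lambda/2\qquad\text{for every short step}.\tag{19}$$

*Then for some $f\in\mathcal F_M$, the points $\sigma x_0,\dots,\sigma x_N$ form a BFGS run with GW steps and initial matrix $vB_0$, along which all gradient norms exceed $\varepsilon$. If also $\omega=\sqrt\lambda$ and $\lambda$ is a power of $\frac12$, the bracketing search generates this run.*

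**Proof** Add to the family $\{P_i\}$ the constant $f_N-1$. If $\omega>0$, add also, for each short step $k$, the *wall*

$$Q_k(x)=P_k(x)+(e_3^TS_k)\,e_3^T(x-x_{k+1})-\lambda/2.$$

Note that $\|\nabla Q_k-g_k\|^2=\lambda$.

Let $x$ be a marked point of index $i$. Then $P_i(x)\ge f_N-\frac12$, since $\delta_i=O(v)$. If $i$ is not early, then $e_3^Tx\in[W,W+\omega]$. A short step crosses this interval from one end to the other, so

$$P_i(x)-Q_k(x)\ge c_2\|g_i-g_k\|^2+\lambda/2.$$

If $i$ is early, then $e_3^Tx\in[0,W]$, and Lemma 6 and (10) give

$$P_i(x)-Q_k(x)\ge c_2K-\omega(W+\omega)\ge1.$$

With Lemma 6 and the boundedness of the gradients, these estimates show that each $P_i$ dominates at its marked points, for some $L$ depending only on $R$ and $b$.

For small $\eta\in(0,1)$, domination persists when each $P_i(x)$ is replaced by $P_i(x)-\eta(x_i^Tx-\|x_i\|^2/2)$. Apply Lemma 2 to this family and add $\eta\|x\|^2/2$. The resulting function $\tilde F$ lies above the walls and above $f_N-1$. Near each marked point of index $i$,

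$$\tilde F(x)=P_i(x)+\frac\eta2\|x-x_i\|^2.\tag{20}$$

Put $f(x)=v\sigma^2\tilde F(x/\sigma)$ and $M=v(L+1)$. The points $\sigma x_k$, gradients $v\sigma g_k$ and matrices $vB_k$ obey the BFGS recursion with the same $\lambda_k$ and $\rho_k$. Each cycle lowers $f_k$ by $O(v)\le1$, so $f(0)-\min f\le3Kv\sigma^2\le1$. The first component of each $g_k$ exceeds $v/4$, so $\|v\sigma g_k\|>\varepsilon$.

Condition (2) follows from (13), since steps of type 2 have $\rho_k<1$. Condition (3) holds for short steps by (19) and Lemma 5(i). Unit steps have $\rho_k=1-O(b)\ge1-\varepsilon_2$, and long steps have $\rho_k>1$.

It remains to follow the bracketing search. Unit steps are accepted at once. For a long step, the trials $1,2,\dots,T/2$ satisfy (2) by convexity. By (20), their values of $\rho$ tend to zero with $\eta$, whereas the right side of (3) is positive and independent of $\eta$. For small $\eta$ these trials fail (3), and $T$ is accepted.

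For a short step with $\omega=\sqrt\lambda$, we have $\delta_k<\lambda/4$, so

$$\tilde F(x_k+2S_k)\ge Q_k(x_k+2S_k)=f_k-2\delta_k+\lambda/2>f_k.$$

By convexity the trials $1,\frac12,\dots,2\lambda$ all fail (2), and $\lambda$ is accepted. ∎

**Theorem 2** *Let $0\le p<1$, and let $M$ be as in Lemma 7. There is $c>0$, depending only on $p,\varepsilon_1,\varepsilon_2$, such that the following hold for all sufficiently small $\varepsilon$, with $x_0=0$ and $B_0=I$.*

(a) *For every $n\ge2$, there are $f\in\mathcal F_M$ and GW steplengths such that*
$$\|g_k\|>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-(2-p)/(1-p)}.$$

(b) *For every $n\ge3$ ($n\ge2$ if $p=0$), there is $f\in\mathcal F_M$ on which the bracketing search gives*
$$\|g_k\|>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-4/(2-p)}.$$

*Thus both powers of $\varepsilon$ in Theorem 1 are best possible for $0\le p<1$.*

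**Proof** If $K_0=\omega=0$, the third variable is unused and may be deleted. Further variables $x'$, starting at zero, may be added with the term $M\|x'\|^2/2$.

For $p=0$, take $K_0=\omega=0$ and make all cycles plain. The preceding proofs apply with no short steps, so the bracketing search generates the run. Since $N\ge K$, both assertions follow.

Now let $p>0$. Under (10), $N\ge Kb/(2\lambda)$.

(a) Take $K_0=\omega=0$ and $\lambda^{1-p}=2\sigma^p$. Then (10) holds for small $\varepsilon$. Short steps have $\|S_k\|\le\lambda$, which gives (19). By Lemma 7, the run has at least $c\,\varepsilon^{-2-p/(1-p)}$ steps.

(b) Take $\omega=\sqrt\lambda$, where $\lambda$ is the smallest power of $\frac12$ with

$$\lambda^{1-p/2}\ge2(4\sigma)^p.\tag{21}$$

Then $\lambda$ has order $\varepsilon^{2p/(2-p)}$, and $K\lambda\to\infty$ because $p<1$. Choose the least $K_0$ for which $\bar\beta\le(\lambda/K)^{3/2}$. Then $K_0$ is logarithmic in $1/\varepsilon$, so $K_0<K$, and $\bar\beta\ge\frac12v^2(\lambda/K)^{3/2}$. Consequently

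$$\frac{K\xi}\lambda=\frac{K\bar\beta}{\lambda^2}\le(K\lambda)^{-1/2},\qquad\frac{\omega W}K=O_b\big((K\lambda)^{-1/4}\big),$$

and (10) holds. By (9) and Lemma 5(ii), $|\nu_3|\le2$. Short steps therefore have $\|S_k\|\le4\sqrt\lambda$, and (21) gives (19). By Lemma 7, the run has at least $c\,\varepsilon^{-2-2p/(2-p)}=c\,\varepsilon^{-4/(2-p)}$ steps. ∎

**Theorem 3** *Let $n=3$, $x_0=0$ and $B_0=\mathrm{diag}(1,1,\beta)$, and use the bracketing search. With $M$ as in Lemma 7, the following hold for all sufficiently small $\varepsilon$.*

(a) *If $1\le p<2$, there are $f\in\mathcal F_M$ and $\beta$ with $\psi(B_0)\le c'\ln(1/\varepsilon)$ such that $\|g_k\|>\varepsilon$ for all $k\le c\,\varepsilon^{-4/(2-p)}$. Here $c,c'>0$ are independent of $\varepsilon$.*

(b) *If $p\ge2$, there are arbitrarily small $\beta>0$ for which some $f\in\mathcal F_M$ gives $\|g_k\|>\varepsilon$ for all $k\le\beta^{-1/3}$.*

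**Proof** Take $K_0=0$, $\omega=\sqrt\lambda$ and the initial value $\beta_3=\bar\beta=\lambda^3/K$. Then $W=0$ and $K\xi/\lambda=\lambda$, so (10) holds when $\varepsilon$ and $\lambda$ are small. The initial matrix in Lemma 7 has $\beta=v\lambda^3/K$, and $\psi(B_0)$ differs from $\ln(1/\beta)$ by a bounded amount.

For (a), choose $\lambda$ by (21) and argue as in Theorem 2(b).

For (b), we have $(4\sigma\sqrt\lambda)^p\le16\sigma^2\lambda\le\lambda/2$ for small $\varepsilon$. Hence (19) holds for every sufficiently small power $\lambda$ of $\frac12$, and

$$N\ge\frac{Kb}{2\lambda}=\frac b2v^{1/3}K^{2/3}\beta^{-1/3}\ge\beta^{-1/3}.\qquad∎$$

For $p\ge2$, the number of iterations can therefore be exponential in $\psi(B_0)$ while $M$, the bound on $\Delta$ and $\varepsilon$ stay fixed. Hence $p<2$ is the exact range in which the bracketing search admits a bound of the form (4). For $1\le p<2$ our examples use an ill-conditioned initial matrix, and we do not determine the exact order for $B_0=I$ in that range.
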